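# SHARPE RATIO BOUNDS ON SELECTING TRACKING PORTFOLIOS UNDER STRONGLY DEPENDENT GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Niu and Ang (2004) proved that an information criterion selects tracking portfolios consistently and loss efficiently when the errors are Gaussian with summable autocovariances and incorrect models are separated from the target. We ask how much of this any procedure can retain for Gaussian moving average errors with square-summable coefficients. For a fixed number of stocks with regular returns, such as paths of i.i.d. normal vectors, the answer depends on the largest Sharpe ratio $S$ of a zero-cost portfolio. Under their separation condition, if $S>0$ and the memory of the errors exceeds a sharp threshold, no procedure is loss efficient, even when the error law is known. A simple consistent rule has loss ratio at most $(S+\sqrt{1+S^2})^2$. Beyond the threshold this constant is optimal for two stocks, and at least half of its excess over one is unavoidable for any number of stocks. Under Shao's stronger separation condition, the best loss ratio of a procedure that is consistent for the whole error class is exactly $1+S^2$. We also determine this last constant for every design with bounded and nondegenerate second moments.

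*Key words and phrases:* Asymptotic loss efficiency, constrained linear models, long memory, lower bounds, selection consistency.

## 1. Introduction

A manager who replicates an index, and a researcher who needs a benchmark for an event firm, must both decide which stocks to hold. Each subset of stocks defines a regression with no intercept and with coefficients that sum to one. A good selection procedure should find the smallest correct subset when there is one (*consistency*). It should also lose asymptotically no more than the best subset when there is none (*loss efficiency*).

For independent errors, Shao (1997) proved both properties for the Generalized Information Criterion (GIC). Zhang, Niu and Ang (2004), henceforth ZNA, treated tracking portfolios with stationary Gaussian errors whose autocovariances are absolutely summable. They also weakened Shao's condition on incorrect models. Later results that combine consistency and efficiency for dependent data include Ing (2007), Chang, Huang and Ing (2014), Ding, Tarokh and Yang (2018) and Bardet, Kare and Kengne (2023). For general Gaussian errors, Caron, Dedecker and Michel (2021) gave a nonasymptotic oracle inequality. Its leading constant exceeds one, and its remainder involves the spectral radius of the error covariance.

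On the negative side, Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection has poor maximal risk. Their bounds use means that change with the sample size, so they do not rule out loss efficiency at each fixed mean.

In this paper we prove lower bounds at fixed means, valid for all procedures, and construct procedures that meet them. Under the separation condition of ZNA, we find exactly how much memory loss efficiency can tolerate. Beyond that point we determine the best loss ratio for two stocks, and its excess over one within a factor of two for more stocks. Under Shao's condition we determine the price of consistency exactly. For regular returns the bounds are functions of a Sharpe ratio. We know of no earlier sharp constants for these problems.

Several ideas come from elsewhere. Efromovich (1999) and Yang (2001) observed that, with random regressors, long memory harms the level of a regression function and spares its shape. Preinerstorfer and Pötscher (2016) used errors that imitate sinusoids to obtain negative results for tests. Diagonal constructions against universal consistency are standard for ergodic processes; see Adams and Nobel (1998). The link between Sharpe ratios and the regression of a constant on returns is due to Britten-Jones (1999).

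Section 2 gives the model. Sections 3 and 4 treat the two separation conditions. Section 5 evaluates the bounds for a design used by ZNA, and Section 6 states what remains open. Proofs are in the Appendix.

## 2. Statistical Model

The target's returns are $y_t=\mu_t+e_t$, observed for $t=1,\dots,\tau$. The mean $\mu$ and the stock returns $x_1,\dots,x_m$ are nonrandom infinite sequences, and $m\ge2$ is fixed. Write $\langle u,w\rangle_\tau=\tau^{-1}\sum_{t\le\tau}u_tw_t$, with norm $\|\cdot\|_\tau$. Let $\bar w$ and $\mathrm{sd}(w)=\|w-\bar w\mathbf 1\|_\tau$ be the sample mean and standard deviation. We drop the subscript $\tau$ when it is clear.

Let $V$ consist of the nonempty subsets of $\bar v=\{1,\dots,m\}$. The portfolios in model $v$ form the set
$$\mathcal A(v)=\Big\{\sum_{j\in v}\beta_jx_j:\ \sum_{j\in v}\beta_j=1\Big\}.$$
The difference of two portfolios is a zero-cost portfolio, or *spread*. Let $H(v)$ be the orthogonal projection of $\mathbb R^\tau$ onto the spreads within $v$, and put $H=H(\bar v)$. The least squares fit is $\hat\mu(v)=g+H(v)(y-g)$ for any $g\in\mathcal A(v)$. Its loss is
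$$L_\tau(v)=\|\mu-\hat\mu(v)\|^2=\Delta_\tau(v)+\|H(v)e\|^2,\qquad \Delta_\tau(v)=\min_{g\in\mathcal A(v)}\|\mu-g\|^2. \tag{2.1}$$
Put $R_\tau(v)=EL_\tau(v)$ and $L^*_\tau=\min_vL_\tau(v)$. Model $v$ is *correct* if $\mu\in\mathcal A(v)$.

The errors belong to the class $\mathcal G$ of processes
$$e_t=\sum_{j\ge0}\psi_j\xi_{t-j},\qquad \xi_t\ \text{i.i.d. }N(0,1),\quad \psi_0\ne0,\quad \sum_j\psi_j^2<\infty .$$
Corollary 3.1 of ZNA covers the subclass with $\sum|\psi_j|<\infty$. Denote the spectral density by $f$, the autocovariances by $\gamma_j=\int_{-\pi}^{\pi}\cos(j\theta)f(\theta)\,d\theta$, and the covariance matrix by $\Psi_\tau$. We measure memory by
$$\Upsilon_\tau=\tau\,\mathrm{Var}(\bar e)=\sum_{|j|<\tau}(1-|j|/\tau)\gamma_j .$$

Fix a nondecreasing sequence $\lambda_\tau\to\infty$ with $\delta_\tau^2=\lambda_\tau/\tau\to0$. The separation conditions of ZNA and of Shao are, respectively,
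$$\tau R_\tau(v)/\lambda_\tau\to\infty\quad\text{for every incorrect }v, \tag{2.2}$$
$$\liminf_\tau\Delta_\tau(v)>0\quad\text{for every incorrect }v. \tag{2.3}$$
We call them *weak* and *strong* separation. The second implies the first.

Let $z_j=x_j-x_1$ and $\mathbf z_t=(z_{2t},\dots,z_{mt})'$. We use two conditions on the design.

**(D1)** The eigenvalues of $\tau^{-1}\sum_{t\le\tau}\mathbf z_t\mathbf z_t'$ are bounded away from zero and infinity for large $\tau$.

**(D2)** The sample mean $\bar{\mathbf z}$ converges to a vector $a$, the sample covariance matrix of $\mathbf z_t$ converges to a positive definite $\Sigma$, and
$$\sup_\omega\ \tau^{-1}\Big|\sum_{t\le\tau}(\mathbf z_t-\bar{\mathbf z})\mathrm e^{it\omega}\Big|^2=O(\lambda_\tau).$$

Condition (D2) implies (D1). If $\log\tau=O(\lambda_\tau)$, then (D2) holds for almost every path of nondegenerate i.i.d. normal returns, because their maximal periodogram is $O(\log\tau)$ almost surely (An, Chen and Hannan (1983)). This covers both penalties used by ZNA, $\log\tau$ and $\sqrt\tau$.

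Under (D2), let $S_\tau$ be the maximum of $|\bar w|/\mathrm{sd}(w)$ over nonzero spreads. Then $\|H\mathbf 1\|^2=S_\tau^2/(1+S_\tau^2)$, and
$$S_\tau\to S=(a'\Sigma^{-1}a)^{1/2},\qquad \|H\mathbf 1\|\to\rho=\frac{S}{\sqrt{1+S^2}}. \tag{2.4}$$
Thus $S>0$ as soon as two stocks have different long-run mean returns.

A *procedure* is a sequence of possibly randomized choices $\hat v_\tau\in V$ based on $y_1,\dots,y_\tau$ and the design. It has *loss ratio at most* $c_0$ if $P\{L(\hat v)\le cL^*\}\to1$ for every $c>c_0$. Loss efficiency is the case $c_0=1$.

Suppose (D1) holds and a correct model exists. Then the weights of $\mu$ are unique, the correct models are the supersets of their support $v_0$, and (2.3) holds. A procedure is *consistent* if $P\{\hat v=v_0\}\to1$. By Lemma 3.1 below, $v_0$ minimizes the loss with probability tending to one, so a consistent procedure is loss efficient in this case.

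## 3. Limits under Weak Separation

Let $\Pi$ be the projection onto the centered spreads $w-\bar w\mathbf 1$. The first lemma shows that strong dependence acts mainly through $\bar e$.

**Lemma 3.1.** *If $e\in\mathcal G$, then $\|He\|\to0$ in probability. Under (D2), $\|\Pi e\|=o_p(\delta_\tau)$.*

Consider GIC with its variance factor set to one,
$$\Gamma(v)=\|y-\hat\mu(v)\|^2+|v|\delta_\tau^2.$$
The following routine extension of the known results supplies one side of the threshold.

**Theorem 3.1.** *Assume (D2), (2.2) and $e\in\mathcal G$. If $\Upsilon_\tau=O(\lambda_\tau)$ and no model is correct, the minimizer of $\Gamma$ is loss efficient. If $\Upsilon_\tau=o(\lambda_\tau)$ and some model is correct, it is consistent.*

For the other side, suppose $S>0$ and define
$$\chi_v=2\rho^{-2}\lim_\tau\|H(v)\mathbf 1\|^2-1,\qquad \chi=\min_{v\ni1}|\chi_v|\in[0,1].$$
Note that $\chi_{\{1\}}=-1$ and $\chi_{\bar v}=1$.

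**Theorem 3.2.** *Assume (D2) with $S>0$, and fix any $e\in\mathcal G$ with $\limsup\Upsilon_\tau/\lambda_\tau=\infty$. Let $1\le c<(1+\chi\rho)/(1-\rho)$. For every procedure, even one that uses the law of $e$, there is a fixed mean $\mu$ such that $\tau\Delta_\tau(\bar v)/\lambda_\tau\to\infty$ and*
$$\limsup_\tau P\{L_\tau(\hat v_\tau)>cL_\tau^*\}>0 .$$
*This mean satisfies (2.2), and no model is correct for it.*

**Remark 3.1.** The data do not reveal whether a small common level in the returns belongs to $\mu$ or to $e$. A fitted portfolio follows that level by taking a position in the spread with the largest Sharpe ratio. The position helps if the level is signal and hurts if it is noise.

We now give a procedure that needs no estimate of $\Psi_\tau$. Let $\tilde v$ minimize GIC for the regressions with an intercept,
$$\tilde\Gamma(v)=\min_{g\in\mathcal A(v)}\mathrm{sd}^2(y-g)+|v|\delta_\tau^2 . \tag{3.1}$$
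The intercept is used only for selection, and the fitted portfolios remain $\hat\mu(v)$. Let $Q(v)=\mathrm{sd}^2(y-\hat\mu(v))$ be the variance of the tracking error. Set $\check v=\tilde v$ if $Q(\tilde v)\le Q(v)$ for every $v\not\supseteq\tilde v$. Otherwise let $\check v$ minimize $Q$ over $V$.

**Lemma 3.2.** *Assume (D2). If $w,w'$ are spreads with $\mathrm{sd}(w)\le\mathrm{sd}(w')$, then for every real $\alpha$,*
$$\|w-\alpha\mathbf 1\|\le\big(S_\tau+\sqrt{1+S_\tau^2}\big)\|w'-\alpha\mathbf 1\|.$$

**Theorem 3.3.** *Assume (D2) and $e\in\mathcal G$. Then $\check v$ is consistent whenever a correct model exists. For every $\mu$,*
$$L(\check v)^{1/2}\le\big(S_\tau+\sqrt{1+S_\tau^2}\big)(L^*)^{1/2}+O_p(\delta_\tau). \tag{3.2}$$
*Under (2.2), its loss ratio is at most*
$$K=\big(S+\sqrt{1+S^2}\big)^2=\frac{1+\rho}{1-\rho}.$$

The three theorems give the following dichotomy.

**Corollary 3.1.** *Assume (D2) with $S>0$, and fix $e\in\mathcal G$. A procedure that is loss efficient for all weakly separated means with no correct model exists if and only if $\Upsilon_\tau=O(\lambda_\tau)$. Otherwise the smallest loss ratio that can be guaranteed lies between $(1+K)/2=1/(1-\rho)$ and $K$. It equals $K$ when $\chi=1$.*

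**Remark 3.2.** We have $\chi=1$ whenever $m=2$. For any $m$, we also have $\chi=1$ when $\Sigma$ is diagonal and $a$ has one nonzero coordinate. So for each $m$, no smaller function of $S$ can replace $K$.

**Remark 3.3.** The proofs of consistency and of (3.2) use only second moments and the existence of a spectral density. They therefore cover the GARCH errors excluded in Remark 3.4 of ZNA.

## 4. The Exact Limit under Strong Separation

Under (2.3), the full model is loss efficient whenever no model is correct. The difficulty is to be consistent as well, without knowing the error law. In this section we assume only (D1).

A *trigonometric polynomial* is a real sequence $q_t=\sum_j(a_j\cos\omega_jt+b_j\sin\omega_jt)$ with finitely many arbitrary frequencies. Define
$$\rho_*=\sup_q\ \limsup_\tau\|Hq\|_\tau,\qquad \kappa=\frac1{1-\rho_*^2}\in[1,\infty], \tag{4.1}$$
where $q$ ranges over trigonometric polynomials with $\lim\|q\|_\tau=1$.

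**Theorem 4.1.** *Assume (D1). Suppose a single procedure is consistent at $\mu=x_1$ for every $e\in\mathcal G$. For any $1\le c<\kappa$ and $p<1$, there are a fixed mean with $\liminf\Delta_\tau(\bar v)>0$ and a Gaussian moving average error of finite order such that*
$$\limsup_\tau P\{L_\tau(\hat v_\tau)>cL^*_\tau\}>p .$$

To attain $\kappa$, we build a norm that stays bounded on noise. Say that a bounded measurable $2\pi$-periodic complex function $Y$ *represents* $d_1,\dots,d_\tau$ if
$$d_t=-it\int_0^{2\pi}\mathrm e^{it\theta}Y(\theta)\,d\theta,\qquad 1\le t\le\tau .$$
Its 3-variation is the supremum of $(\sum_j|Y(\theta_j)-Y(\theta_{j-1})|^3)^{1/3}$ over partitions of $[0,2\pi]$. Let $A_\tau(d)$ be the infimum of the 3-variations of all representing functions. This is a norm on $\mathbb R^\tau$. It is nondecreasing in $\tau$, and $|d_t|\le2\pi tA_\tau(d)$ for $t\le\tau$.

Write $\hat d_\tau(\omega)=\tau^{-1}\sum_{t\le\tau}d_t\mathrm e^{-it\omega}$. Expand $z_j\in\mathbb R^\tau$ at the Fourier frequencies $2\pi k/\tau$, $0\le k<\tau$. Let $z_j^{[l]}$ be the real vector obtained by keeping only the terms whose coefficients have modulus at most $16^{-l}$. Put
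$$B_\tau(d)=\sum_{j=2}^m\sum_{l\ge1}2^l\,|\langle d,z_j^{[l]}\rangle|,\qquad \Lambda_\tau(d)=\|d\|_\tau+A_\tau(d)+B_\tau(d).$$
For each $\tau$, only finitely many $z_j^{[l]}$ are nonzero.

Let $D(v)=\|\hat\mu(\bar v)-\hat\mu(v)\|$. Call $v$ *acceptable* if
$$D(v)\inf_{g\in\mathcal A(v)}\Lambda_\tau(y-g)\le1. \tag{4.2}$$
The full model is always acceptable. Let $v^\circ$ be an acceptable model with the fewest stocks.

**Lemma 4.1.** *Under (D1), $\Lambda_\tau(e)=O_p(1)$ for every $e\in\mathcal G$.*

**Lemma 4.2.** *Assume (D1). Let $d$ be a real sequence with $A_\tau(d)\le M$ for all $\tau$. Suppose that $\tau_k\to\infty$ and $\|d\|_{\tau_k}\to b<\infty$. Suppose also that vectors $d^{(k)}$ satisfy $\|d^{(k)}-d\|_{\tau_k}\to0$ and $B_{\tau_k}(d^{(k)})\le M$. Then $\limsup_k\|Hd\|_{\tau_k}\le\rho_*b$.*

**Theorem 4.2.** *Assume (D1), $\kappa<\infty$ and $e\in\mathcal G$. Then $v^\circ$ is consistent whenever a correct model exists, and $L(v^\circ)\le\kappa L^*+o_p(1)$ for every $\mu$. Under (2.3), its loss ratio is at most $\kappa$.*

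**Corollary 4.1.** *Under (D1), a single procedure can be consistent and loss efficient for all $e\in\mathcal G$ and all strongly separated means if and only if $\tau^{-1}\sum_{t\le\tau}\mathbf z_t\mathrm e^{it\omega}\to0$ for every $\omega$, including $\omega=0$.*

**Corollary 4.2.** *Under (D2), $\kappa=1+S^2$. For every $e\in\mathcal G$, the minimizer $\tilde v$ of (3.1) is consistent and has loss ratio at most $1+S^2$ under (2.3).*

**Remark 4.1.** Theorem 4.1 needs a class of errors with no common rate of decay. Under (D2), Theorem 3.1 with $\lambda_\tau\sim\tau/\log\tau$ gives loss ratio one under (2.3) for all stationary Gaussian fractional ARIMA errors. On the other hand, the proof of Theorem 4.1 also applies if consistency is required only for finite-order moving averages, but uniformly over those with variance at most two.

## 5. Application

The second simulation of ZNA draws the returns of five stocks from normal laws. The means are $0.0349$, $0.0234$, $0.0200$, $0.0218$, $0.0258$, and the standard deviations are $0.0715$, $0.0724$, $0.0931$, $0.1131$, $0.1015$.

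For independent stocks with means $r_j$ and variances $\sigma_j^2$, we have $S^2=\sum_j(r_j-r_0)^2/\sigma_j^2$, where $r_0$ is the precision-weighted mean. Here $r_0\approx0.0263$ and $S\approx0.149$.

Replace the i.i.d. errors of that simulation by fractional noise with memory parameter $d\in(0,1/2)$, so that $\Upsilon_\tau\asymp\tau^{2d}$. Under weak separation, loss efficiency is then impossible for every such $d$ if $\lambda_\tau=\log\tau$. If $\lambda_\tau=\sqrt\tau$, it is impossible for $d>1/4$. In these cases the best loss ratio lies between $1.17$ and $1.35$. Under strong separation, consistency over $\mathcal G$ costs exactly the factor $1+S^2\approx1.022$. The first excess is of order $S$ and the second is of order $S^2$.

## 6. Discussion

When stocks have different mean returns, the summability assumption of ZNA can be relaxed but cannot be removed, whatever criterion is used. Both lower bounds concern infinitely many sample sizes rather than all large ones. The failure probability obtained in Theorem 3.2 is positive but may be small.

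We have not determined the exact constant under weak separation when $\chi<1$. We have also not decided whether consistency can be added to loss efficiency in the boundary case $0<\limsup\Upsilon_\tau/\lambda_\tau<\infty$.

## Appendix. Proofs of the Main Results

The letter $C$ denotes constants that depend only on the design. Put $\Phi_n(\theta)=n^{-1}\sum_{t\le n}\mathrm e^{it\theta}$, so that $|\Phi_n(\theta)|\le\min\{1,\pi/(n|\theta|)\}$ for $|\theta|\le\pi$. Since $\hat\mu(\bar v)-\hat\mu(v)=(H-H(v))(y-g)$ for $g\in\mathcal A(v)$,
$$\big|D(v)-\{\Delta(v)-\Delta(\bar v)\}^{1/2}\big|\le\|He\|. \tag{A.1}$$
Every spread lies in the span of $\mathbf 1$ and the centered spreads, so
$$He=\bar e\,H\mathbf 1+H\Pi e. \tag{A.2}$$

**Proof of Lemma 3.1.** By the Riemann–Lebesgue lemma,
$$E\|He\|^2=\mathrm{tr}(\Psi_\tau H)/\tau\le m\tau^{-1}\sum_{|j|<\tau}|\gamma_j|\to0.$$
Let $I_\tau(\omega)$ be the quantity inside the supremum in (D2). Its integral over a period is bounded, by Parseval's identity. For every $M$,
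$$\tau E\|\Pi e\|^2\le C\int I_\tau f\le CM+C\lambda_\tau\int_{\{f>M\}}f .$$
Divide by $\lambda_\tau$, let $\tau\to\infty$, and then let $M\to\infty$. ∎

**Proof of Theorem 3.1.** The variable $\|H(v)e\|^2$ is a nonnegative combination of fewer than $m$ squared standard normals. Keeping the term with the largest coefficient gives $L(v)\ge R(v)\min(1,\xi^2/m)$ with $\xi\sim N(0,1)$. Hence
$$L^*/\delta_\tau^2\to\infty\ \text{ in probability, if (2.2) holds and no model is correct.} \tag{A.3}$$

By Pythagoras' theorem, $\Gamma(v)=\|y-\hat\mu(\bar v)\|^2+D(v)^2+|v|\delta_\tau^2$. The minimizer $\hat v$ thus has $D(\hat v)\le\sqrt m\,\delta_\tau$, and so
$$L(\hat v)^{1/2}\le(L^*)^{1/2}+\|He\|+\sqrt m\,\delta_\tau.$$
If $\Upsilon_\tau=O(\lambda_\tau)$, then $\|He\|=O_p(\delta_\tau)$ by (A.2) and Lemma 3.1. Now (A.3) gives the first claim.

If $\Upsilon_\tau=o(\lambda_\tau)$, then $\|He\|=o_p(\delta_\tau)$. When a correct model exists, (A.1) shows that $D(v)=o_p(\delta_\tau)$ for $v\supseteq v_0$. For the other models $D(v)$ is bounded away from zero with probability tending to one. This proves consistency. ∎

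**Proof of Theorem 3.2.** Fix $0<\varepsilon\le1/25$ such that
$$(2+2\chi\rho)^{1/2}-7\varepsilon>c^{1/2}\{(2-2\rho)^{1/2}+7\varepsilon\}. \tag{A.4}$$

*Step 1: choice of sample sizes.* Put $F(h)=\int_{|\theta|\le\min(h,\pi)}f$ and $F^*(h)=\max_{h'\ge h}F(h')/h'$. The bound on $\Phi_n$ and Fubini's theorem give
$$\Upsilon_n=n\int|\Phi_n|^2f\le\frac{2\pi^2}{n}\int_{\pi/n}^\infty\frac{F(h)}{h^3}\,dh\le2\pi F^*(1/n). \tag{A.5}$$
Let $\tau$ run through a sequence on which $\Upsilon_\tau/\lambda_\tau\to\infty$. Choose $h\ge1/\tau$ attaining $F^*(1/\tau)$. Then $F(h)/h=F^*(h)\to\infty$, so $h\to0$. Set
$$N=\lfloor1/h\rfloor\le\tau,\qquad n=\lfloor\varepsilon N\rfloor,\qquad s=F(h)^{1/2}.$$
In Steps 1 and 2 the sample size is $n$, and inequalities are asserted far enough along this sequence. We have
$$s\to0,\qquad ns^2/\lambda_N\to\infty,\qquad 1/2\le\mathrm{Var}(\bar e/s)\le7/\varepsilon. \tag{A.6}$$
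The second statement and the upper variance bound follow from (A.5), using $nh\to\varepsilon$ and $F^*(1/n)\le F^*(h)$. The lower bound holds because $|\Phi_n(\theta)|\ge\cos\varepsilon$ for $|\theta|\le h$.

Define $d_t=s^{-1}\int_{-h}^h\cos(t\theta)f(\theta)\,d\theta$. Then $(1-\varepsilon)s\le d_t\le s$ for $t\le n$. By the Cauchy–Schwarz inequality, $|b'd|\le(b'\Psi_nb)^{1/2}$ for all $b\in\mathbb R^n$.

Fix $n_0$, and let $d^\circ$ be $d$ with its first $n_0$ coordinates set to zero. The process $\sum_j\psi_j\xi_{t+j}$ also has covariance $\Psi_n$. In its linear combination with weights $b$, the coefficients of $\xi_1,\dots,\xi_{n_0}$ are an invertible triangular transform of $b_1,\dots,b_{n_0}$. Hence $\sum_{t\le n_0}b_t^2\le M_0\,b'\Psi_nb$, with $M_0$ independent of $n$. Since $s\to0$, we get $|b'd^\circ|\le(1+o(1))(b'\Psi_nb)^{1/2}$ uniformly in $b$. That is,
$$d^{\circ\prime}\Psi_n^{-1}d^\circ\le1+o(1). \tag{A.7}$$

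*Step 2: two continuations of a given past.* Suppose $\mu_1,\dots,\mu_{n_0}$ have been fixed. Define the spread $\zeta_t=\rho^{-1}a'(\Sigma+aa')^{-1}\mathbf z_t$. By (D2),
$$\|\zeta\|\to1,\qquad \|H\mathbf 1-\rho\zeta\|\to0.$$
Let $\ell=\lceil(ns^2\lambda_N)^{1/2}\rceil$, so that $\ell/\lambda_N\to\infty$ and $\ell=o(ns^2)$. Continue the mean in two ways:
$$\mu_t^\pm=x_{1t}+(-1)^t1\{t\le\ell\}+s\zeta_t\pm d_t,\qquad n_0<t\le n .$$
The fixed past and the alternating term contribute $o(s)$ to the norm. Therefore
$$\|\mu^\pm-x_1-s(\zeta\pm\mathbf 1)\|\le2\varepsilon s. \tag{A.8}$$

Let $P_\pm$ be the laws of the data under the two means, and consider the event
$$\Omega=\{\|H(y-x_1)-2s\zeta\|\le4\varepsilon s\}.$$
By (A.2) and (A.8), $\Omega$ occurs under $P_+$ whenever
$$|1+\bar e/s-1/\rho|\le\varepsilon\quad\text{and}\quad\|\Pi e\|\le\varepsilon s/2.$$
By (A.6), the first event has probability bounded away from zero. By Lemma 3.1 and $\delta_n=o(s)$, the second has probability tending to one. So $P_+(\Omega)\ge2p_0$, where $p_0>0$ depends only on $\varepsilon$ and $\rho$.

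Let $v\ni1$. On $\Omega$, the vector $\hat\mu(v)-x_1=H(v)H(y-x_1)$ is within $4\varepsilon s$ of $2sH(v)\zeta$. The map $2H(v)-I$ is an isometry, and $\langle(2H(v)-I)\zeta,\mathbf 1\rangle\to\rho\chi_v$. Hence
$$\|(2H(v)-I)\zeta\mp\mathbf 1\|^2\to2\mp2\rho\chi_v.$$
With (A.8), this shows that on $\Omega$ the losses under $\mu^\pm$ satisfy
$$\big|L^\pm(v)^{1/2}/s-(2\mp2\rho\chi_v)^{1/2}\big|\le7\varepsilon .$$

Take $v=\bar v$ under $\mu^+$ and $v=\{1\}$ under $\mu^-$. Under either mean, the smallest root loss is then at most $s\{(2-2\rho)^{1/2}+7\varepsilon\}$. Every $v\ni1$ has root loss at least $s\{(2+2\chi\rho)^{1/2}-7\varepsilon\}$ under one of the two means. Every $v\not\ni1$ has loss bounded away from zero, because $\|\mu^\pm-x_1\|\to0$.

By (A.4), it follows that $\Omega\subset\Omega_+\cup\Omega_-$, where $\Omega_\pm$ is the event that $L^\pm(\hat v)>c\min_vL^\pm(v)$.

The second moment of $dP_+/dP_-$ under $P_-$ is $\exp(4d^{\circ\prime}\Psi_n^{-1}d^\circ)$, which is at most $\exp(5)$ by (A.7). Thus $P_+(\Omega_-)^2\le\exp(5)P_-(\Omega_-)$. Since $P_+(\Omega_+)\ge p_0$ or $P_+(\Omega_-)\ge p_0$, we obtain
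$$\max\{P_+(\Omega_+),P_-(\Omega_-)\}\ge p_0^2\exp(-5). \tag{A.9}$$

*Step 3: a single mean.* Apply Step 2 repeatedly. At stage $k$, take the first $n_{k-1}$ values as the past, and keep a continuation attaining (A.9). Go far enough along the sequence that
$$N_{k-1}\le\ell_k\le n_k,\qquad \ell_k\ge k\lambda_{N_k},\qquad s_k\le1/k,\qquad\|\mu-x_1\|_{n_k}\le1 .$$
This defines one sequence $\mu$. At every $n_k$, its failure probability is at least $p_0^2\exp(-5)$.

It remains to check separation. Let $u_t=(-1)^t$. Condition (D2) gives $\|Hu\|_\tau\to0$. For $N_{k-1}\le\tau\le\ell_k$,
$$\|\mu-x_1-u\|_\tau\le2(n_{k-1}/\tau)^{1/2}+s_k(\|\zeta\|_\tau+1)\le2/5+o(1).$$
So $\Delta_\tau(\bar v)\ge1/4$ on this range for large $k$. The quantity $\tau\Delta_\tau(\bar v)$ is nondecreasing in $\tau$. For $\ell_k\le\tau\le N_k$ it is therefore at least $\ell_k/4\ge k\lambda_\tau/4$. These ranges cover all large $\tau$, and so $\tau\Delta_\tau(\bar v)/\lambda_\tau\to\infty$. ∎

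**Proof of Lemma 3.2.** Put $\sigma=\mathrm{sd}(w')$ and $b=|\bar w'-\alpha|$. Both $|\bar w|$ and $|\bar w'|$ are at most $S_\tau\sigma$. Hence
$$\|w-\alpha\mathbf 1\|^2\le\sigma^2+(b+2S_\tau\sigma)^2,\qquad \|w'-\alpha\mathbf 1\|^2=\sigma^2+b^2.$$
The linear map $(\sigma,b)\mapsto(\sigma,b+2S_\tau\sigma)$ has singular values $\sqrt{1+S_\tau^2}\pm S_\tau$. ∎

**Proof of Theorem 3.3.** In $\mathbb R^\tau$, write
$$\mu=g+\alpha\mathbf 1+r,\qquad y=\tilde g+\tilde\alpha\mathbf 1+\tilde r,$$
where $g,\tilde g\in\mathcal A(\bar v)$, and $r,\tilde r$ are orthogonal to $\mathbf 1$ and to all spreads. Centering $\tilde g-g$ gives $\Pi e$, so
$$\|\tilde g-g\|\le(1+S_\tau^2)^{1/2}\|\Pi e\|=o_p(\delta_\tau). \tag{A.10}$$
Put $w_v=\hat\mu(v)-\tilde g$ and $T(v)=\min_{g'\in\mathcal A(v)}\mathrm{sd}(\tilde g-g')$. Then
$$\tilde\Gamma(v)=\|\tilde r\|^2+T(v)^2+|v|\delta_\tau^2,\qquad Q(v)=\|\tilde r\|^2+\mathrm{sd}^2(w_v),$$
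$$L(v)=\|w_v+(\tilde g-g)-\alpha\mathbf 1\|^2+\|r\|^2 .$$
By Lemma 3.2 and (A.10), simultaneously for all pairs with $Q(v)\le Q(v')$,
$$L(v)^{1/2}\le\big(S_\tau+\sqrt{1+S_\tau^2}\big)L(v')^{1/2}+o_p(\delta_\tau). \tag{A.11}$$

Since $T(\bar v)=0$, we have $T(\tilde v)\le\sqrt m\,\delta_\tau$. So $g$ is within $O_p(\delta_\tau)$ of $\mathcal A(\tilde v)$. Also $\Delta(\bar v)=\alpha^2/(1+S_\tau^2)+\|r\|^2$. Therefore
$$\Delta(\tilde v)^{1/2}\le(\alpha^2+\|r\|^2)^{1/2}+O_p(\delta_\tau)\le\{(1+S_\tau^2)\Delta(\bar v)\}^{1/2}+O_p(\delta_\tau). \tag{A.12}$$
If $v'\supseteq\tilde v$, then $\|H(\tilde v)e\|\le\|H(v')e\|$ and $\Delta(\bar v)\le\Delta(v')$. Thus (2.1) and (A.12) give
$$L(\tilde v)^{1/2}\le\{(1+S_\tau^2)L(v')\}^{1/2}+O_p(\delta_\tau). \tag{A.13}$$
For each $v'$, either $Q(\check v)\le Q(v')$ or $\check v=\tilde v\subseteq v'$. So (A.11) and (A.13) prove (3.2). When no model is correct, (A.3) then gives the loss ratio.

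If a correct model exists, then $g=\mu$. For $v\supseteq v_0$ we have $T(v)\le\|\Pi e\|=o_p(\delta_\tau)$. For the other models $T(v)$ is bounded away from zero with probability tending to one. Hence $P\{\tilde v=v_0\}\to1$. Moreover $\mathrm{sd}(w_{v_0})\le\|He\|+\|\Pi e\|=o_p(1)$, while $\mathrm{sd}(w_v)\ge T(v)$ for every $v$. So $P\{\check v=v_0\}\to1$. ∎

**Proof of Theorem 4.1.** Suppose the conclusion fails for some $c$ and $p$. By (4.1), there are a normalized trigonometric polynomial $q$ and an infinite set $\mathcal N$ of sample sizes along which $\|(I-H)q\|\to b$, with $cb^2<1$. Choose $\eta>0$ such that $1-2\eta>c^{1/2}(b+2\eta)$.

Let $\tilde q$ have the frequencies of $q$ and independent standard normal coefficients. Let $\xi$ be independent standard Gaussian white noise. Then $U=\tilde q+\eta\xi$ is a stationary Gaussian process. Denote its spectral measure by $F_U$.

Gaussian tail bounds and the Borel–Cantelli lemma show that, almost surely,
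$$\|\xi\|\to1,\qquad \|H\xi\|\to0,\qquad \langle(I-H)\tilde q,\xi\rangle\to0.$$
Hence $\liminf\|(I-H)U\|\ge\eta$. With some probability $p_1>0$ we also have $\sup_t|\tilde q_t-q_t|\le\eta$, and then $\limsup\|U-q\|\le2\eta$.

Fix a path with these properties, a number $\varepsilon>0$, and a finite-order moving average error with spectral measure $F$. The mean $\mu=x_1+\varepsilon U$ has $\liminf\Delta(\bar v)>0$, and
$$L(\{1\})=\varepsilon^2\|U\|^2,\qquad L(\bar v)=\varepsilon^2\|(I-H)U\|^2+o_p(1).$$
So $P\{L(\{1\})>cL^*\}\to1$ along $\mathcal N$. Our supposition then gives $\liminf_{\mathcal N}P\{\hat v\ne\{1\}\}\ge1-p$.

Let $\mathrm{err}_\tau(F)$ be the probability that $\hat v_\tau\ne\{1\}$ when $\mu=x_1$ and the errors are Gaussian with spectral measure $F$. Averaging the preceding data law over $U$ gives exactly this model with spectral measure $F+\varepsilon^2F_U$. Put $p_2=p_1(1-p)/2$. By Fatou's lemma,
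$$\liminf_{\tau\in\mathcal N}\mathrm{err}_\tau(F+\varepsilon^2F_U)\ge2p_2 \tag{A.14}$$
for every finite-order $F$ and every $\varepsilon>0$.

For fixed $\tau$, Scheffé's lemma shows that $\mathrm{err}_\tau$ is continuous on positive definite covariance matrices. Let $F_0$ be the spectral measure of standard white noise. Suppose that $F_{k-1}\ge F_0$ is of finite order, and that $\mathrm{err}_{\tau_i}(F_{k-1})>p_2$ for all $i<k$.

Choose $\varepsilon$ so that $\varepsilon^2F_U$ has mass at most $2^{-k}$ and adding it preserves these inequalities. By (A.14), some $\tau_k>\tau_{k-1}$ has $\mathrm{err}_{\tau_k}(F_{k-1}+\varepsilon^2F_U)>p_2$. Now replace $F_U$ by a Fejér mean of high enough order that all $k$ inequalities persist, and call the resulting sum $F_k$. This replacement preserves mass. The density of $F_k$ is positive and has finitely many nonzero Fourier coefficients, so it is that of a finite-order moving average.

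The densities of the $F_k$ increase to an integrable $f\ge1/(2\pi)$. A Gaussian process whose spectral density has an integrable logarithm is a one-sided moving average with square-summable coefficients (the Kolmogorov–Szegő theorem). So the limit process lies in $\mathcal G$. By continuity, its error probability is at least $p_2$ at every $\tau_k$. This contradicts consistency. ∎

**Proof of Lemma 4.1.** First, $E\|e\|^2=\gamma_0$.

Next consider $B_\tau$. By Parseval's identity, the discrete Fourier coefficients of $z_j^{[l]}$ have $\ell^4$ norm at most $4^{-l}\|z_j\|^{1/2}$. The sum $\sum_{k=0}^{\tau-1}|\Phi_\tau(2\pi k/\tau-\omega)|^{4/3}$ is bounded uniformly in $\tau$ and $\omega$. Hölder's inequality gives
$$\sup_\omega\Big|\tau^{-1}\sum_{t\le\tau}z^{[l]}_{jt}\mathrm e^{-it\omega}\Big|\le C4^{-l}. \tag{A.15}$$
Hence $E\langle e,z_j^{[l]}\rangle^2\le C16^{-l}\gamma_0$, and $EB_\tau(e)$ is bounded.

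Finally consider $A_\tau$. Extend $f$ periodically, and let $W_1,W_2$ be independent Brownian motions. On $[0,2\pi]$ put
$$Z(\theta)=(W_1+iW_2)\Big(\int_0^\theta f\Big),\qquad Y(\theta)=Z(\theta)-\frac{\theta}{2\pi}Z(2\pi).$$
Integration by parts shows that the periodic extension of $Y$ represents the sequence $\int_0^{2\pi}\mathrm e^{it\theta}dZ(\theta)$. The real part of this sequence has the law of $e$, and it is represented by $\{Y(\theta)-\overline{Y(-\theta)}\}/2$. Brownian paths are Hölder of order $1/3$ on compact intervals, so this function has finite 3-variation. Thus $\sup_\tau A_\tau(e)<\infty$ almost surely. ∎

**Proof of Lemma 4.2.** We use Helly's theorem in the following form: a uniformly bounded sequence of functions with uniformly bounded 3-variation has a pointwise convergent subsequence (Musielak and Orlicz (1959)).

Apply it to representing functions normalized by $Y(0)=0$. By dominated convergence, one function $Y$ of finite 3-variation represents all of $d$. It has one-sided limits everywhere, and we may take it to be right-continuous. Let $J(\omega)$ be its jump at $\omega$. For each $n$, only finitely many jumps in a period exceed $1/n$ in modulus.

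We need a localization bound. Let $w$ be any complex sequence represented by a bounded function $X$. Take a smooth $\varphi$ with compact support in $(0,1)$, and put
$$\Theta_\tau(\theta)=-i\sum_t(t/\tau)\varphi(t/\tau)\mathrm e^{it\theta}.$$
Then $\int\Theta_\tau=0$ over a period. Two summations by parts give $|\Theta_\tau(\theta)|\le C_\varphi\min\{\tau,1/(\tau\theta^2)\}$ for $|\theta|\le\pi$. Also
$$\tau^{-1}\sum_t\varphi(t/\tau)w_t\mathrm e^{-it\omega}=\int_0^{2\pi}\Theta_\tau(\theta-\omega)\{X(\theta)-X(\omega)\}\,d\theta.$$
Hence, for every $h>0$,
$$|\hat w_\tau(\omega)|\le\epsilon_\tau\|w\|_\tau+4C_\varphi\Big\{\sup_{|\theta-\omega|\le h}|X(\theta)-X(\omega)|+\frac{\sup|X|}{\tau h}\Big\}. \tag{A.16}$$
Here $\epsilon_\tau\to\|1-\varphi\|_{L^2(0,1)}$, which can be made arbitrarily small by the choice of $\varphi$.

The sequence $\mathrm e^{it\omega}$ is represented by the sawtooth with slope $-1/(2\pi)$ and a unit jump at $\omega$. So $d_t-J(\omega)\mathrm e^{it\omega}$ has a representing function that is continuous at $\omega$. By (A.16), $\hat d_{\tau_k}(\omega)\to J(\omega)$. In particular $J(-\omega)=\overline{J(\omega)}$, and
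$$q_{n,t}=\sum_{|J(\omega)|>1/n}J(\omega)\mathrm e^{it\omega}$$
is a real trigonometric polynomial. Expanding the square gives
$$\|d-q_n\|^2_{\tau_k}\to b^2-\sum_{|J|>1/n}|J|^2.$$
Therefore $\sum|J|^2\le b^2$, and $\eta_n=(\sum_{|J|\le1/n}|J|^2)^{1/2}\to0$.

The sequence $d-q_n$ is represented by a right-continuous function with left limits and with jumps of modulus at most $1/n$. By compactness, its increments over distances at most $h$ are bounded by $2/n$ when $h$ is small. In (A.16), let $k\to\infty$, then $n\to\infty$, and then $\varphi\to1$ in $L^2$. This gives
$$\nu_n:=\limsup_k\ \sup_\omega\big|\widehat{(d-q_n)}_{\tau_k}(\omega)\big|\longrightarrow0\qquad(n\to\infty).$$

Fix $z=z_j$. For $n'>n$ and $l\ge1$, at sample size $\tau_k$,
$$\langle d-q_n,z\rangle=\langle d,z^{[l]}\rangle-\langle q_n,z^{[l]}\rangle+\langle d-q_{n'},z-z^{[l]}\rangle+\langle q_{n'}-q_n,z-z^{[l]}\rangle .$$
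As $k\to\infty$, the moduli of the four terms have the following upper limits.

1. The first is at most $M2^{-l}$, by the assumptions on $d^{(k)}$.
2. The second is at most $C4^{-l}\sum_{|J|>1/n}|J|$, by (A.15).
3. The third is at most $C16^l\nu_{n'}$, because the Fourier coefficients of $z-z^{[l]}$ have $\ell^1$ norm at most $16^l\|z\|^2$.
4. The fourth is at most $C\eta_n$, by the Cauchy–Schwarz inequality.

Let $n'\to\infty$ and then $l\to\infty$. By (D1), $\limsup_k\|H(d-q_n)\|_{\tau_k}\le C\eta_n$. By (4.1), $\limsup_k\|Hq_n\|_{\tau_k}\le\rho_*b$. Letting $n\to\infty$ finishes the proof. ∎

**Proof of Theorem 4.2.** Fix $\mu$, $v$ and $\varepsilon>0$, and put
$$\mathcal N=\{\tau:\Delta_\tau(v)\ge\kappa\Delta_\tau(\bar v)+\varepsilon\}.$$
Suppose $\mathcal N$ is infinite. We claim that $\inf_{g\in\mathcal A(v)}\Lambda_\tau(\mu-g)\to\infty$ along $\mathcal N$.

If not, there are $\tau_k\to\infty$ in $\mathcal N$ and $g_k\in\mathcal A(v)$ with $\Lambda_{\tau_k}(\mu-g_k)\le M$. Then $|\mu_t-g_{k,t}|\le2\pi tM$ for $t\le\tau_k$. Some initial segment of $(\mathbf z_t)$ has full rank, so the weights of $g_k$ are bounded. Pass to a subsequence on which they converge to the weights of some $g\in\mathcal A(v)$.

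Put $d=\mu-g$ and $d^{(k)}=\mu-g_k$. By (D1), $\|d^{(k)}-d\|_{\tau_k}\to0$. By monotonicity and continuity of the norms $A_\tau$, we have $A_\tau(d)\le M$ for all $\tau$. Passing to a further subsequence, we may assume $\|d\|_{\tau_k}\to b\le M$. Lemma 4.2 gives
$$\liminf_k\Delta_{\tau_k}(\bar v)\ge(1-\rho_*^2)b^2=b^2/\kappa.$$
But $\limsup_k\Delta_{\tau_k}(v)\le b^2$. This contradicts $\tau_k\in\mathcal N$ and proves the claim.

By the claim and Lemma 4.1, the infimum in (4.2) tends to infinity in probability along $\mathcal N$. By (A.1), $D(v)\ge\varepsilon^{1/2}-o_p(1)$ there. So the probability that $v$ is acceptable tends to zero along $\mathcal N$. Since $V$ is finite and $\varepsilon$ is arbitrary,
$$\Delta(v^\circ)\le\kappa\Delta(\bar v)+o_p(1).$$
With (2.1) and Lemma 3.1, this gives $L(v^\circ)\le\kappa L^*+o_p(1)$. Under (2.3), if no model is correct, $L^*$ is bounded away from zero and the loss ratio is at most $\kappa$.

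If a correct model exists, then $\Delta(\bar v)=0$. By the argument above, with probability tending to one no incorrect model is acceptable. For $v_0$, the left side of (4.2) is at most $\|He\|\Lambda_\tau(e)=o_p(1)$. Hence $P\{v^\circ=v_0\}\to1$. ∎

**Proof of Corollaries 4.1 and 4.2.** Under (D1), the condition in Corollary 4.1 is equivalent to $\rho_*=0$. That corollary now follows from Theorems 4.1 and 4.2.

Under (D2), $\tau^{-1}\sum_t\mathbf z_tq_t\to aq_0$, where $q_0$ is the constant term of $q$. Thus $\|Hq\|\to\rho|q_0|$. For normalized $q$ we have $|q_0|\le1$, with equality at $q=\mathbf 1$. So $\rho_*=\rho$ and $\kappa=1+S^2$. Consistency of $\tilde v$ was shown in the proof of Theorem 3.3. Its loss ratio follows from (A.12), (2.1) and Lemma 3.1. ∎
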